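# Sharp Thresholds in Kantorovich-type Theorems for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantorovich-type theorems for the inclusion $f(x)+F(x)\ni0$ which assume no modulus of continuity for the derivative of $f$ rest on the condition $\kappa\delta<1$. Here $\kappa$ is a regularity constant of the linearizations and $\delta$ bounds the variation of the (generalized) derivative. Assuming that all linearizations are regular and the initial residual is small, we determine the exact range of $\kappa\delta$ in which some method converges at a rate independent of the dimension. The range is $\kappa\delta<1$ under metric regularity in Banach spaces, $\kappa\delta<\sqrt2$ under metric regularity in Hilbert spaces, and $\kappa\delta<2$ under strong regularity in either setting. Below the threshold, one linear operator and values of $f$ give r-linear convergence, also for nonsmooth $f$. From the threshold on, no number of evaluations independent of the dimension suffices to halve the residual, even for smooth equations and randomized methods using all derivatives. For a bounded convex set of strongly regular linearizations we obtain convergence in every Banach space without any restriction on $\kappa\delta$.

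**Key Words.** Kantorovich theorem, generalized equation, metric regularity, strong regularity, chord method, linear convergence, oracle complexity.

**AMS Subject Classification (2020)** 49J53, 65J15, 65Y20, 90C30.

## 1 Introduction

A convergence theorem in the style of Kantorovich [14] starts from information on a ball around the initial point. It concludes both that a solution exists and that an iteration finds it at an explicit rate. Bartle [2] observed that a Lipschitz constant for the derivative is not needed for such a conclusion. It is enough that the derivatives on the ball have inverses bounded by $\kappa$, that they differ from each other by at most $\delta=1/(2\kappa)$, and that the initial residual is small. Qi and Sun [19] proved a theorem of this kind with generalized Jacobians.

Cibulka, Dontchev, Preininger, Roubal and Veliov [5] carried these results over to the generalized equation

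$$f(x)+F(x)\ni0, \tag{1}$$

where $X$ and $Y$ are Banach spaces, $f:X\to Y$ is continuous and $F:X\rightrightarrows Y$ has closed graph. Fix a starting point $x_0$, a residual $y_0\in f(x_0)+F(x_0)$, and closed balls $U=\mathbb B_a(x_0)$ and $V=\mathbb B_b(y_0)$. For bounded linear operators $A$ and $B$ put

$$G_B(x):=f(x_0)+B(x-x_0)+F(x),\qquad g(x):=f(x)-f(x_0)-A(x-x_0). \tag{2}$$

For the chord method

$$f(x_k)+A(x_{k+1}-x_k)+F(x_{k+1})\ni0 \tag{3}$$

their result reads as follows; the terminology is recalled at the end of this section.

**Theorem 1.1** ([5, Corollary 2.5])**.** *Let $G_A$ be metrically regular with constant $\kappa$ and neighborhoods $U,V$, and let $g$ be $\delta$-Lipschitz on $U$. If*

$$\kappa\delta<1\quad\text{and}\quad\|y_0\|<(1-\kappa\delta)\min\{a/\kappa,b\}, \tag{4}$$

*then some sequence satisfying (3) stays in $U$ and converges r-linearly to a solution of (1).*

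In [5, Section 3] the relations among these constants are described as unavoidable. The authors also ask how large the gap is, for nonsmooth $f$, between Kantorovich-type theorems and conventional ones, which make assumptions at a solution. The condition $\kappa\delta<1$ is at the center of this question. At a kink of $f$, shrinking the ball does not make $\delta$ small, so (4) may fail however close $x_0$ is to a regular solution.

If only $G_A$ is known to be regular, the bound $1$ cannot be raised: take $F\equiv\{0\}$, $A=I$ and a nonzero constant $f$. But in [2], [19] and [5, Theorem 3.1], the linearizations at *all* points of the ball are regular. Under this assumption we ask for which values of $\kappa\delta$ a Kantorovich-type theorem holds for any method at all, with constants independent of the dimension. The answer, stated precisely in Theorem 2.1, is:

| | Banach spaces | Hilbert spaces |
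|---|---|---|
| metric regularity | $\kappa\delta<1$ | $\kappa\delta<\sqrt2$ |
| strong regularity | $\kappa\delta<2$ | $\kappa\delta<2$ |

The threshold $2$ is reached by a nested chord method, whose subproblems have the same form as (3). The threshold $\sqrt2$ is reached by a Levenberg–Marquardt method with a frozen operator. Neither method needs monotonicity or convexity of $F$.

The nested method also converges for every value of $\kappa\delta$ when the linearizations are strongly regular and form a convex set. Consequently, in finite dimensions the conventional regularity assumption on the generalized Jacobian at a solution implies a Kantorovich-type condition at all nearby starting points with small residual (Corollary 6.2). This is one answer to the question in [5], at the level of linear convergence.

Several ideas used below come from earlier work. The nested method is an algorithmic form of the classical method of continuity; Gaponenko [8] used nested contractions along a homotopy for monotone equations of the second kind. For equations in Hilbert spaces, the range $\kappa\delta<2$ is related to relaxed proximal methods for cohypomonotone operators [6, 1], whose analysis depends on the inner product. Our lower bounds use the principle of revealing one hidden coordinate per evaluation [16, 3]. We combine it with slow rotation on a logarithmic scale, as in John's spiral [13] and the Lipschitz isomorphisms of Ives and Preiss [10].

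Recent complexity results treat neighboring classes. Yudin and Gasnikov [21] determine the cost of the global phase of Gauss–Newton-type methods for nondegenerate systems in terms of a Lipschitz constant of the Jacobian. Jang and Ryu [12] show that derivatives do not accelerate deterministic methods for contractions. Su, Zhang and Zhao [20] obtain a dimension-free rate for gradient equations with uniformly nondegenerate Hessians, and a deterministic lower bound on restricted domains. These works do not address thresholds in $\kappa\delta$.

All spaces are real, and $\mathcal L(X,Y)$ is the space of bounded linear operators. A mapping $G:X\rightrightarrows Y$ with closed graph and $y_0\in G(x_0)$ is *metrically regular with constant $\kappa$ and neighborhoods $U,V$* if

$$\operatorname{dist}(x,G^{-1}(y))\le\kappa\operatorname{dist}(y,G(x))\quad\text{for all }(x,y)\in U\times V.$$

We call it *strongly regular* with the same data if, in addition, $\|x-x'\|\le\kappa\|y-y'\|$ whenever $(x,y)$ and $(x',y')$ lie in $\operatorname{gph}G\cap(U\times V)$. Up to the choice of radii, this is the strong metric regularity of [7].

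## 2 Main theorem

To treat smooth and nonsmooth functions together we use a variant of Ioffe's strict prederivative [9]. A set $\mathcal T\subset\mathcal L(X,Y)$ is a *derivative set* for $f$ if, for every $x\in\operatorname{int}U$ and $\varepsilon>0$, there is a neighborhood $O$ of $x$ such that any $u,v\in O$ satisfy

$$\|f(u)-f(v)-B(u-v)\|\le\varepsilon\|u-v\|\quad\text{for some }B\in\mathcal T. \tag{5}$$

For continuously differentiable $f$ one can take $\mathcal T=Df(U)$. For Lipschitz $f$ in finite dimensions one can take the union of the Clarke generalized Jacobians $\bar\partial f(x)$ over $x\in\operatorname{int}U$; see [7, 6F.3].

Our assumptions, with positive $\kappa$ and $\delta$, are the following.

**(A1)** $\mathcal T$ is a derivative set for $f$, $A\in\mathcal T$, and $\|B-A\|\le\delta$ for all $B\in\mathcal T$.

**(A2)** Each $G_B$, $B\in\mathcal T$, is metrically regular with constant $\kappa$ and neighborhoods $U,V$.

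**(A2s)** Each $G_B$, $B\in\mathcal T$, is strongly regular with constant $\kappa$ and neighborhoods $U,V$.

Throughout, $c:=\min\{a/\kappa,b\}$. We consider three classes of problems and attach a number $\theta^*$ to each.

- Class I: Banach spaces, (A1) and (A2); $\theta^*=1$.
- Class II: Hilbert spaces, (A1) and (A2); $\theta^*=\sqrt2$.
- Class III: Banach spaces, (A1) and (A2s); $\theta^*=2$.

A *method* is given the spaces, $F$, $A$, $x_0$, $y_0$ and the constants. It produces points $x_1,x_2,\ldots$ in $U$. The point $x_k$ may depend on a random seed and on the values and all existing derivatives of $f$ at $x_0,\ldots,x_{k-1}$. Only evaluations of $f$ are counted, so subproblems built from $F$ and known data are regarded as solvable.

**Theorem 2.1.** *For each of the three classes the following statements hold.*

*(a) For every $\theta<\theta^*$ there are $\varepsilon>0$ and $M\in\mathbb N$, depending only on $\theta$, and a deterministic method with the following property. On every problem of the class with $\kappa\delta\le\theta$ and $\|y_0\|\le\varepsilon c$, the iterates converge r-linearly to a solution of (1), and*

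$$\operatorname{dist}\big(0,f(x_{qM})+F(x_{qM})\big)\le2^{-q}\|y_0\|,\qquad q=0,1,\ldots. \tag{6}$$

*The method uses $A$ and one value of $f$ per iteration, and evaluates no derivatives.*

*(b) Let $a,b>0$, $N\in\mathbb N$ and $\xi\in(0,1)$. There are finite-dimensional spaces $X,Y$, constants $\kappa<2$ and $\delta$ with $\kappa\delta<\theta^*$, and a finite family of $C^\infty$ functions $f:X\to Y$ such that:*

- *each $f$ defines a problem of the class with $F\equiv\{0\}$, $x_0=0$, $\|y_0\|=1$, $\mathcal T=Df(U)$, $A=Df(0)$ and $\operatorname{diam}\mathcal T\le\delta$, and has a root of norm at most $2$;*
- *for every method there is an $f$ in the family for which, with probability at least $1-\xi$,*

$$\|f(x_k)\|\ge1-\xi\quad\text{for all }k<N.$$

*For classes II and III the spaces are Euclidean.*

In (b) the ratio $\|y_0\|/c$ can be made arbitrarily small, and $N$ is arbitrary. Hence (a) fails for every $\theta\ge\theta^*$, even for randomized methods with derivatives and even if one asks only to halve the residual once. The dimension in (b) grows with $N$.

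For class I, part (a) is contained in the proof of [5, Theorem 2.2]. Enlarging $\theta$ and $\delta$, we may assume $\kappa\delta=\theta\ge1/2$. Put $\alpha=(1+\theta)/2$, $\kappa'=\alpha/\delta$ and $\varepsilon=(1-\theta)/4$, so that condition (18) of [5] holds. That proof accepts any solution of (3) whose distance from $x_k$ is at most $\kappa'$ times the norm of the current residual, and gives the rate $\alpha$.

For classes III and II, part (a) follows from Theorems 3.3 and 4.1, again after enlarging $\theta$ and $\delta$. Part (b) is proved in Section 5. We will need a mean value property.

**Lemma 2.2.** *Under (A1), for $u,v\in\operatorname{int}U$,*

$$g(u)-g(v)\in\operatorname{cl}\operatorname{co}\{(B-A)(u-v):B\in\mathcal T\}.$$

*In particular, $g$ is $\delta$-Lipschitz on $\operatorname{int}U$.*

**Proof.** Let $\varepsilon>0$. By compactness, the segment $[v,u]$ can be divided into $n$ equal pieces such that the endpoints of the $i$th piece satisfy (5) with some $B_i$. Adding these inequalities shows that $f(u)-f(v)$ is within $\varepsilon\|u-v\|$ of $\frac1n\sum_iB_i(u-v)$. □

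## 3 Strongly regular problems

Take a partition $0=t_0<t_1<\cdots<t_d=1$ and put $\lambda_j=t_{j+1}-t_j$. Write $[k]_j:=3^j\lfloor k/3^j\rfloor$. The *nested chord method* is

$$\sum_{j=0}^{d-1}\lambda_j\Big(f(x_{[k]_j})+A(x_{k+1}-x_{[k]_j})\Big)+F(x_{k+1})\ni0. \tag{7}$$

It averages $d$ chord models, and the base point of the $j$th model is updated every $3^j$ iterations. For $d=1$ it is (3). By (2), it can be written as

$$w_{k+1}\in G_A(x_{k+1}),\qquad w_{k+1}:=-\sum_{j=0}^{d-1}\lambda_j\,g(x_{[k]_j}). \tag{8}$$

We first prove convergence under a priori estimates for the mappings $G_A+t_jg$, which join $G_A$ to $f+F$. Solvability is assumed only for $G_A$.

**Theorem 3.1.** *Let $A\in\mathcal L(X,Y)$, let $\rho,\delta,\kappa_0,\ldots,\kappa_d$ be positive, and put $K=\max_j\kappa_j$ and $M=3^{d-1}$. Assume that:*

*(B1) $g$ is $\delta$-Lipschitz on $\operatorname{int}U$;*

*(B2) there is a function $s:\mathbb B_\rho(y_0)\to\operatorname{int}U$ with $s(y_0)=x_0$ and $w\in G_A(s(w))$ for all $w$;*

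*(B3) with $H_j(w):=w+t_jg(s(w))$, one has*

$$\|s(w)-s(w')\|\le\kappa_j\|H_j(w)-H_j(w')\|\quad\text{for }w,w'\in\mathbb B_\rho(y_0),\ 0\le j\le d;$$

*(B4) $\lambda_j\kappa_j\delta\le1/3$ for $j<d$, and $(1+3K\delta)\|y_0\|\le\rho$.*

*Then (8) with $x_{k+1}=s(w_{k+1})$ defines a sequence which satisfies (6) and converges to a solution $\bar x$ of (1), with*

$$\|x_k-\bar x\|\le6K\,2^{-\lfloor k/M\rfloor}\|y_0\|.$$

**Proof.** Put $w_0=y_0$ and suppose that $w_0,\ldots,w_n\in\mathbb B_\rho(y_0)$. Then $x_0,\ldots,x_n$ and $w_{n+1}$ are defined. For $k\le n$ and $1\le j\le d$ let

$$r_k:=w_k-w_{k+1},\qquad v_j(k):=\sum_{i=j}^{d-1}\lambda_i\,g(x_{[k]_i}).$$

Thus $r_0=y_0$ and $v_d(k)=0$. If $3^{j-1}$ divides $k$, then $[k]_i=k$ for $i<j$, and hence

$$r_k=H_j(w_k)+v_j(k). \tag{9}$$

We claim that, if $3^{j-1}$ divides $k$ and $k':=k+3^{j-1}\le n$, then

$$\|H_j(w_{k'})+v_j(k)\|\le\tfrac12\|r_k\|. \tag{10}$$

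For $j=1$ the vector on the left equals $\lambda_0(g(x_{k+1})-g(x_k))$. Since $H_0$ is the identity, its norm is at most $\lambda_0\delta\kappa_0\|r_k\|\le\|r_k\|/3$.

Assume (10) for some $j<d$. Let $3^j$ divide $k$, with $k+3^j\le n$. For $i=0,1,2,3$ put

$$k_i=k+i3^{j-1},\qquad u_i=H_j(w_{k_i})+v_j(k).$$

For $i\le2$ we have $v_j(k_i)=v_j(k)$. So $u_i=r_{k_i}$ by (9), and $\|u_{i+1}\|\le\|u_i\|/2$ by (10). Therefore $\|u_3\|\le\|r_k\|/8$, and (B3) gives

$$\|x_{k_3}-x_k\|\le\kappa_j\|u_3-u_0\|\le\tfrac98\kappa_j\|r_k\|.$$

Now

$$H_{j+1}(w_{k_3})+v_{j+1}(k)=u_3+\lambda_j\big(g(x_{k_3})-g(x_k)\big),$$

and by (B1) and (B4) this vector has norm at most $(\frac18+\frac38)\|r_k\|$. The claim is proved.

Call a pair $(k,k')$ as in (10) a *move* if either $j=d$ or $3^j$ does not divide $k'$. For a move we have $v_j(k')=v_j(k)$. Then (9), (10) and (B3) yield

$$\|r_{k'}\|\le\tfrac12\|r_k\|,\qquad\|x_{k'}-x_k\|\le\kappa_j\|r_{k'}-r_k\|\le\tfrac32K\|r_k\|.$$

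Every $k$ with $qM\le k\le n$ is reached from $qM$ by moves: first use moves of length $M$, and then follow the remaining ternary digits of $k$ from the highest to the lowest. Summing a geometric series, we obtain

$$\|r_{qM}\|\le2^{-q}\|y_0\|,\qquad\|x_k-x_{qM}\|\le3K2^{-q}\|y_0\|\qquad(qM\le k\le n). \tag{11}$$

The case $q=0$, together with (8) and $g(x_0)=0$, gives

$$\|w_{n+1}-y_0\|\le(1+3K\delta)\|y_0\|\le\rho.$$

By induction the whole sequence is defined, and (11) holds for every $n$. Hence $\{x_k\}$ is a Cauchy sequence and its limit $\bar x$ satisfies the stated estimate.

Finally, (9) with $j=d$ shows that $r_{qM}\in G_A(x_{qM})+g(x_{qM})=f(x_{qM})+F(x_{qM})$. This gives (6). Since $f+F$ has closed graph, $\bar x$ solves (1). □

The next lemma provides the function $s$.

**Lemma 3.2.** *Assume (A1) and (A2s), and put $\theta=\kappa\delta$ and $R=c/(1+\theta)$. There is a function $s:\mathbb B_R(y_0)\to\operatorname{int}U$ with $G_A^{-1}(w)\cap U=\{s(w)\}$. For all $w,w'\in\mathbb B_R(y_0)$ and $B\in\mathcal T$,*

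$$\|s(w)-s(w')\|\le\kappa\big\|w-w'+(B-A)(s(w)-s(w'))\big\|. \tag{12}$$

**Proof.** For $w\in\mathbb B_R(y_0)$ we have $\operatorname{dist}(x_0,G_A^{-1}(w))\le\kappa R<a$. So $s(w)$ exists in $\operatorname{int}U$. By strong regularity it is unique and $s$ is $\kappa$-Lipschitz. The point $w+(B-A)(s(w)-x_0)$ belongs to $G_B(s(w))$ and lies within $(1+\theta)R\le b$ of $y_0$. Strong regularity of $G_B$ now gives (12). □

**Theorem 3.3.** *Assume (A1) and (A2s) with $\theta:=\kappa\delta<2$. Put $Q=2/(2-\theta)$ and define the partition by*

$$\kappa(t):=\frac{\kappa}{1-\theta\min\{t,1-t\}},\qquad t_{j+1}:=\min\Big\{1,\ t_j+\frac1{3\delta\kappa(t_j)}\Big\}.$$

*If $\|y_0\|\le c/(150Q^4)$, then the conclusion of Theorem 3.1 holds with $K\le\kappa Q$ and $M\le3Q^7$.*

**Proof.** Put $\kappa_j=\kappa(t_j)\le\kappa Q$. Take $R$ and $s$ from Lemma 3.2, and define $H_j$ on $\mathbb B_R(y_0)$ by the formula in (B3).

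*Step 1: the number of levels.* The function

$$h(t)=\frac1{\delta\kappa(t)}=\frac1\theta-\min\{t,1-t\}$$

takes values in $[1/(\theta Q),1/\theta]$. A step of the partition inside $[0,1/2]$ multiplies $h$ by $2/3$. A step inside $[1/2,1]$, other than the last, multiplies $h$ by $4/3$. At most one step crosses $1/2$. Hence

$$d\le2+\frac{\ln Q}{\ln(3/2)}+\frac{\ln Q}{\ln(4/3)}\le2+6\ln Q.$$

It follows that $M\le3Q^7$ and $(2/3)^d\ge\frac49Q^{-3}$.

*Step 2: a local estimate.* Fix $\bar w\in\mathbb B_R(y_0)$ and $\varepsilon>0$. For $w,w'$ in this ball let $\Delta w$, $\Delta s$, $\Delta g$ and $\Delta H_j$ be the increments of the identity, $s$, $g\circ s$ and $H_j$. If $w,w'$ are close to $\bar w$, then (5) gives $B\in\mathcal T$ with $\|\Delta g-(B-A)\Delta s\|\le\varepsilon\|\Delta s\|$. Apply (12) first with $A$ and then with $B$:

$$\begin{aligned}
\kappa^{-1}\|\Delta s\|&\le\|\Delta w\|\le\|\Delta H_j\|+t_j\delta\|\Delta s\|,\\
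\kappa^{-1}\|\Delta s\|&\le\|\Delta w+\Delta g\|+\varepsilon\|\Delta s\|\le\|\Delta H_j\|+\big((1-t_j)\delta+\varepsilon\big)\|\Delta s\|.
\end{aligned}$$

The better of the two inequalities gives

$$(\kappa_j^{-1}-\varepsilon)\|\Delta s\|\le\|\Delta H_j\|\quad\text{for }w,w'\text{ near }\bar w. \tag{13}$$

This is the source of the number $2$: regularity at each end of the homotopy controls half of it.

*Step 3: the estimate on a ball.* Put $R_j=(2/3)^jR$ and $\rho=R_d/3$. Each $H_j$ is $3$-Lipschitz and fixes $y_0$, so it maps $\mathbb B_\rho(y_0)$ into $\mathbb B_{R_d}(y_0)$. We construct continuous functions $S_j:\mathbb B_{R_j}(y_0)\to\mathbb B_R(y_0)$ such that

(i) $H_j(S_j(y))=y$ for all $y\in\mathbb B_{R_j}(y_0)$;

(ii) $S_j(H_j(w))=w$ for all $w\in\mathbb B_\rho(y_0)$;

(iii) $s\circ S_j$ is $\kappa_j$-Lipschitz.

Let $S_0$ be the identity. Given $S_j$ with $j<d$, the function $\varphi=\lambda_j\,g\circ s\circ S_j$ is $\frac13$-Lipschitz and vanishes at $y_0$. For $y\in\mathbb B_{R_{j+1}}(y_0)$, the contraction $u\mapsto y-\varphi(u)$ maps $\mathbb B_{R_j}(y_0)$ into itself. Its unique fixed point $u(y)$ depends continuously on $y$. Put $S_{j+1}(y)=S_j(u(y))$.

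Then $H_{j+1}(S_{j+1}(y))=u(y)+\varphi(u(y))=y$, which is (i). If $w\in\mathbb B_\rho(y_0)$, then $u=H_j(w)$ satisfies $u+\varphi(u)=H_{j+1}(w)$, so uniqueness of the fixed point gives (ii). By (i), continuity and (13), the function $s\circ S_{j+1}$ is locally Lipschitz with any constant greater than $\kappa_{j+1}$. Its domain is convex, so (iii) follows.

Properties (ii) and (iii) give (B3). Conditions (B1) and (B2) come from Lemmas 2.2 and 3.2. Finally, $\rho\ge4c/(81Q^3)$ and $1+3K\delta\le7Q$, so the bound on $\|y_0\|$ and the choice of the partition give (B4). □

**Example 3.4.** In $\mathbb R^2\cong\mathbb C$ let $f(x)=e^{i\phi(|x|)}x-1$ and $x_0=0$. Here $\phi$ is smooth and nondecreasing, vanishes near $0$, equals $2\pi/3$ on $[1/2,\infty)$, and satisfies $t\phi'(t)\le1/20$. Then (A1) and (A2s) hold on every ball with $A=I$, $\kappa=20/19$ and $\delta=\sqrt3+1/20$. Since $\kappa\delta<2$, the nested method converges. In contrast, the damped chord step $x\mapsto x-\lambda f(x)$ is repelled by the root for every $\lambda>0$: near the root it multiplies the error by $\sqrt{1+\lambda+\lambda^2}$.

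## 4 Metrically regular problems in Hilbert spaces

Without strong regularity, two points with close residuals may be far apart, and (B3) is not available. We control the step by a penalty instead. Given $\nu>0$ and $y_k\in f(x_k)+F(x_k)$, let

$$\Gamma_k:=\{(u,p):p\in f(x_k)+Au+F(x_k+u)\},\qquad J(u,p):=\|p\|^2+\nu\kappa^{-2}\|u\|^2.$$

Choose any $(u_k,p_k)\in\Gamma_k$ with $J(u_k,p_k)\le(1+\nu^{-3})\inf_{\Gamma_k}J$, and set

$$x_{k+1}=x_k+u_k,\qquad y_{k+1}=p_k+g(x_{k+1})-g(x_k). \tag{14}$$

Then $y_{k+1}\in f(x_{k+1})+F(x_{k+1})$. The choice is always possible, because if the infimum is zero then the closed set $\Gamma_k$ contains $(0,0)$. For equations this is a Levenberg–Marquardt step with the fixed operator $A$. For a finite system of inequalities in $\mathbb R^n$ the subproblem is a convex quadratic program.

**Theorem 4.1.** *Let $X$ and $Y$ be Hilbert spaces, and assume (A1) and (A2) with $1\le\theta:=\kappa\delta<\sqrt2$. Put*

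$$\gamma=2-\theta^2,\qquad\nu=50/\gamma,\qquad\alpha=1-\gamma^2/250.$$

*If $\|y_0\|\le\gamma^2c/400$, then every sequence generated by (14) stays in $U$ and converges to a solution $\bar x$ of (1), with*

$$\|y_k\|\le\alpha^k\|y_0\|,\qquad\|x_k-\bar x\|\le36\,\kappa\gamma^{-2}\alpha^k\|y_0\|.$$

**Proof.** Dividing the norm of $X$ by $\kappa$, we may assume that $\kappa=1$, $\delta=\theta$ and $a,b\ge c$. Note that $\nu\ge50$. We show that, if $\|x_k-x_0\|\le c/10$ and $\|y_k\|\le\|y_0\|$, then

$$\|u_k\|\le\tfrac17\|y_k\|\quad\text{and}\quad\|y_{k+1}\|\le\alpha\|y_k\|. \tag{15}$$

Since $\|y_0\|/(7(1-\alpha))\le36\gamma^{-2}\|y_0\|\le c/10$, the theorem then follows by induction and closedness of the graph of $f+F$.

*Step 1: feasible variations.* Let $(u,p)\in\Gamma_k$ with $\|u\|,\|p\|\le c/10$. Let $B\in\mathcal T$, $C=B-A$ and $t\in[0,1]$. The relation $(u,p)\in\Gamma_k$ is equivalent to

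$$z:=p-g(x_k)+C(x_k+u-x_0)\in G_B(x_k+u).$$

Here $x_k+u\in U$ and $\|z-tp-y_0\|\le(2+3\sqrt2)c/10<b$. By (A2), for each $\ell>1$ there is $e\in X$ with $z-tp\in G_B(x_k+u+e)$ and $\|e\|\le\ell t\|p\|$. In other words,

$$\big(u+e,\ (1-t)p-Ce\big)\in\Gamma_k,\qquad\|e\|\le\ell t\|p\|. \tag{16}$$

Apply this to $(0,y_k)$ with $B=A$ and $t=1/(1+\nu)$, and let $\ell\downarrow1$. We obtain $\inf_{\Gamma_k}J\le\frac{\nu}{1+\nu}\|y_k\|^2$. Hence $J_k:=J(u_k,p_k)$ satisfies

$$J_k\le(1+\nu^{-3})\frac{\nu}{1+\nu}\|y_k\|^2\le\|y_k\|^2. \tag{17}$$

This proves the first inequality in (15). It also shows that (16) applies to $(u_k,p_k)$.

*Step 2: the true residual.* Write $P=\|p_k\|$, $D=\|u_k\|$ and $\Delta=g(x_{k+1})-g(x_k)$. Then $J_k=P^2+\nu D^2$ and $\|\Delta\|\le\sqrt2D$. We claim that

$$\|y_{k+1}\|^2=\|p_k+\Delta\|^2\le\Big(1+\frac{1-\gamma/2}{\nu}\Big)J_k. \tag{18}$$

If $\nu D\ge3P$, then

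$$\|p_k+\Delta\|^2\le P^2+\Big(\frac{2\sqrt2}{3}\nu+2\Big)D^2\le J_k,$$

and (18) holds.

Suppose now that $\nu D<3P$. Then $P>0$ and $J_k\le2P^2$, so $\inf_{\Gamma_k}J\ge J_k-2\nu^{-3}P^2$. Fix $B\in\mathcal T$ and put $C=B-A$ and $v=\nu u_k-C^*p_k$. Evaluating $J$ at the pair in (16) gives

$$-2\nu^{-3}P^2\le-2tP^2+2\langle v,e\rangle+\|tp_k+Ce\|^2+\nu\|e\|^2.$$

Use $\|e\|\le\ell tP$, let $\ell\downarrow1$, and note that $(1+\sqrt2)^2+\nu\le2\nu$. This yields

$$-2\nu^{-3}P^2\le-2tP^2+2tP\|v\|+2\nu t^2P^2.$$

With $t=\nu^{-2}$ we get $\|v\|\ge(1-2/\nu)P$, and therefore $\|v\|^2\ge(1-4/\nu)P^2$. Expanding $\|v\|^2$ and using $\|C^*p_k\|\le\theta P$, we find

$$2\langle p_k,Cu_k\rangle\le\nu D^2+\Big(1-\gamma+\frac4\nu\Big)\frac{P^2}{\nu}.$$

The right side does not depend on $B$. By Lemma 2.2 it also bounds $2\langle p_k,\Delta\rangle$. Since $\|\Delta\|^2\le18P^2/\nu^2$, we conclude that

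$$\|p_k+\Delta\|^2\le J_k+\Big(1-\gamma+\frac{22}\nu\Big)\frac{P^2}{\nu}.$$

As $22/\nu\le\gamma/2$ and $P^2\le J_k$, this proves (18).

Combining (17) and (18) gives

$$\|y_{k+1}\|^2\le(1+\nu^{-3})\Big(1-\frac{\gamma}{2(1+\nu)}\Big)\|y_k\|^2\le\Big(1-\frac{\gamma^2}{103}\Big)\|y_k\|^2.$$

The second inequality in (15) follows. □

## 5 Lower bounds

All our lower bounds come from one construction. It turns a path of linear operators into a function whose derivatives stay close to the path. With high probability, each evaluation lets a method advance along the path by at most one stage.

Let $E_0$ and $E$ be Hilbert spaces and let $p\in\{1,2\}$. Let $X=E_0\oplus E^n$ consist of the vectors $x=(x^0,x^1,\ldots,x^n)$, with norm $(\sum_i\|x^i\|^p)^{1/p}$. A permutation $\sigma$ of $\{1,\ldots,n\}$ acts on $X$ by the isometry $P_\sigma$ which moves block $i$ to position $\sigma(i)$. We take either $Y=X$ with the same action, or $Y=\mathbb R$ with $P_\sigma$ acting as the identity.

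Let $n>N$. A *chain of length $N$ with constant $C$* consists of a $C^\infty$ path $L:\mathbb R\to\mathcal L(X,Y)$ and a unit vector $z\in Y$ with the following properties.

**(C1)** $L'(t)=0$ unless $t\in(j-1,j-\frac12)$ for some $j\in\{1,\ldots,N\}$. In that case $\|L'(t)x\|\le C(\|x^j\|+\|x^{j+1}\|)$ for all $x$.

**(C2)** For $j\in\{0,\ldots,N\}$ and $t\le j$, the map $x\mapsto L(t)x-z$ commutes with every $P_\sigma$ such that $\sigma$ fixes $1,\ldots,j+1$.

**Lemma 5.1.** *Given $N$, $C$, $a$ and $\varepsilon>0$, the following holds for all sufficiently large $n$. For every chain of length $N$ with constant $C$ there is a $C^\infty$ function $f:X\to Y$ with $f(0)=-z$ such that:*

*(i) for every $x\in X$ there is $t$ with $\|Df(x)-L(t)\|\le\varepsilon$;*

*(ii) for every method started at $x_0=0$ there is $\sigma$ such that, on the function $f_\sigma:=P_\sigma\circ f\circ P_\sigma^{-1}$, with probability at least $1-\varepsilon$ all the points $x_k$, $k<N$, lie in $P_\sigma Z$. Here $Z$ is the set of $x$ for which there are $j\in\{1,\ldots,N\}$ and $t\in[j-1,j]$ with*

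$$f(x)=L(t)x-z,\qquad\|x^j\|\le\varepsilon,\qquad\|x^{j+1}\|\le\varepsilon. \tag{19}$$

**Proof.** Choose $\Lambda\ge4$ with $4C(N+1)/\ln\Lambda\le\varepsilon$, and then $r>0$ with $2r\Lambda^N\le\varepsilon$. For $1\le i\le N+1$ put $h_i=r(\Lambda^i-\Lambda^{i-1})$. Mollify the function $s\mapsto\min\{(s-\frac32r)_+,h_i\}$ with a kernel of radius $r/2$. The result is a $C^\infty$ function $\omega_i$ with

$$\omega_i=0\text{ on }[0,r],\qquad0\le\omega_i'\le1,\qquad\min\{s-2r,h_i\}\le\omega_i(s)\le h_i.$$

Define

$$\varrho(x)=r+\sum_{i=1}^{N+1}\omega_i(\|x^i\|),\qquad\tau(x)=\log_\Lambda\frac{\varrho(x)}r,\qquad f(x)=L(\tau(x))x-z.$$

These functions are $C^\infty$, and $\|D\tau(x)\|\le(N+1)/(\varrho(x)\ln\Lambda)$.

Suppose that $\tau(x)<j-\frac12$ and $j\le i\le N+1$. Then $\omega_i(\|x^i\|)<r\Lambda^{j-1/2}\le h_i$, and so

$$\|x^i\|\le\omega_i(\|x^i\|)+2r\le2\varrho(x). \tag{20}$$

We have $Df(x)u=L(\tau(x))u+(D\tau(x)u)\,L'(\tau(x))x$. By (C1) and (20), $\|L'(\tau(x))x\|\le4C\varrho(x)$. The choice of $\Lambda$ now gives (i).

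For $0\le k<N$ consider the open set

$$\Omega_k=\{x:\|x^i\|<r\text{ for }k<i\le N+1\}.$$

Let $\tau_k$ be defined as $\tau$, but with the sum in $\varrho$ restricted to $i\le k$. Then $0\le\tau_k\le k$, and $\tau=\tau_k$ on $\Omega_k$.

We check that $\Omega_k\subset Z$. For $x\in\Omega_k$ choose $j\in\{1,\ldots,N\}$ with $j-\frac32\le\tau(x)<j-\frac12$, and put $t=\max\{\tau(x),j-1\}$. By (C1), $L(t)=L(\tau(x))$. By (20), blocks $j$ and $j+1$ of $x$ have norm at most $2r\Lambda^N\le\varepsilon$. Thus (19) holds.

Let $f_{\sigma,k}$ be defined as $f_\sigma$, with $\tau_k$ in place of $\tau$. It agrees with $f_\sigma$ on the open set $P_\sigma\Omega_k$. By (C2), it depends on $\sigma$ only through $\sigma(1),\ldots,\sigma(k+1)$.

Fix the random seed of the method and let $\sigma$ be uniformly distributed. Consider a simulated run in which the evaluation at $x_k$ is answered using $f_{\sigma,k}$. If the method is undefined on these answers, let it return $0$. In this run $x_k$ depends only on $\sigma(1),\ldots,\sigma(k)$. Since $\|x_k\|\le a$, at most $(a/r)^p$ of its blocks have norm at least $r$. Conditionally on $\sigma(1),\ldots,\sigma(k)$, each $\sigma(i)$ with $i>k$ is uniform among the remaining $n-k$ positions. Also $x_0=0\in P_\sigma\Omega_0$. Hence

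$$\operatorname{Prob}\{x_k\notin P_\sigma\Omega_k\text{ for some }k<N\}\le\frac{N^2(a/r)^p}{n-N}\le\varepsilon$$

for large $n$. Outside this event the simulated answers are the true answers for $f_\sigma$, so the two runs coincide for $k<N$. Averaging over the seed, we find a single $\sigma$ for which (ii) holds. □

Fix a nondecreasing $C^\infty$ function $\chi$ which equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Put $\phi_j(t)=\frac\pi2\chi(t-j+1)$. The paths below are specified on the intervals $[j-1,j]$, $1\le j\le N$, and are constant to the left of $0$ and to the right of $N$. Their constants $C$ do not depend on $n$.

**Proof of Theorem 2.1(b).** In each case the family is $\{f_\sigma\}$ from Lemma 5.1, with $\varepsilon\le\xi/4$ sufficiently small. Since the $P_\sigma$ are isometries, it suffices to verify the assumptions for $f$ and to bound $\|f\|$ from below on $Z\cap U$.

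*Class I.* Let $X=\ell_1^n$, $Y=\mathbb R$, $z=1$ and $\eta=\xi/(2a)$. Identify functionals with vectors in $\ell_\infty^n$. For $t\in[j-1,j]$ and $s=t-j+1$ put

$$L(t)=\eta\,(1,\ldots,1)+\big(1-\chi(2s-\tfrac12)\big)e_j+\chi(2s)\,e_{j+1}.$$

This is a chain. The coefficients of $e_j$ and $e_{j+1}$ in this formula lie in $[0,1]$, and at least one of them equals $1$. Hence $\|L(t)\|=1+\eta$ and $\|L(t)-L(t')\|\le1$.

A nonzero functional $B$ is globally metrically regular with constant $1/\|B\|$. By Lemma 5.1(i), we can therefore take

$$\kappa=(1+\eta-\varepsilon)^{-1},\qquad\delta=1+2\varepsilon.$$

For small $\varepsilon$ we have $\kappa\delta<1$. On $Z\cap U$, (19) gives $|f(x)|\ge1-\eta a-2\varepsilon\ge1-\xi$.

*Class II.* Let $X$ be Euclidean with orthonormal basis $e_0,\ldots,e_n$, and keep $Y$, $z$ and $\eta$. For $t\in[j-1,j]$ put

$$L(t)=\eta e_0+\cos\phi_j(t)\,e_j+\sin\phi_j(t)\,e_{j+1}.$$

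This is a chain with $\|L(t)\|=\sqrt{1+\eta^2}$. Unit vectors with nonnegative coordinates are at distance at most $\sqrt2$, so $\|L(t)-L(t')\|\le\sqrt2$. We take

$$\kappa=\big(\sqrt{1+\eta^2}-\varepsilon\big)^{-1},\qquad\delta=\sqrt2+2\varepsilon.$$

For small $\varepsilon$ we have $\kappa\delta<\sqrt2$. The residual is estimated as for class I.

*Class III.* Let $X=Y=\mathbb R^n$ be Euclidean and let $z=e_1$. Denote by $O_i(\phi)$ the rotation through the angle $\phi$ in the plane of $e_i,e_{i+1}$, from $e_i$ towards $e_{i+1}$. Put

$$L(t)=O_1(\phi_1(t))\,O_2(\phi_2(t))\cdots O_N(\phi_N(t)).$$

For $t\in[j-1,j]$, the angles with index less than $j$ equal $\pi/2$ and those with index greater than $j$ vanish. So $L$ is a chain, and $L(t)^*e_1$ is a unit vector in the span of $e_j,e_{j+1}$. By (19), $\langle f(x),e_1\rangle\le-1+2\varepsilon$ on $Z$.

It remains to show that the path has diameter strictly less than $2$. For $t\le t'$, the operator $L(t)^*L(t')$ has the form

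$$O=O_1(\psi_1)\cdots O_N(\psi_N),\qquad\psi_i\in[0,\pi/2].$$

We show by induction on the number of factors that such a product does not have the eigenvalue $-1$. This is clear for the empty product. Write $O=O_1(\psi)O'$, where $O'$ fixes $e_1$, and suppose that $Ox=-x$. Then $O'x=-O_1(-\psi)x$. The first coordinate of this identity gives $x^1=-\tan(\psi/2)\,x^2$. The second then gives

$$(O'x)^2=-\big(\sin\psi\tan(\psi/2)+\cos\psi\big)x^2=-x^2,$$

where superscripts denote coordinates. Also $(O'x)^i=-x^i$ for $i\ge3$. Thus $x'=x-x^1e_1$ satisfies $O'x'=-x'$. By induction $x'=0$, and hence $x=0$.

Consequently $\|L(t)-L(t')\|=\|I-O\|<2$. By compactness of $[0,N]^2$, the diameter $\delta_0$ of the path is less than $2$, and it does not depend on $n$. As each $L(t)$ is orthogonal, (A1) and (A2s) hold with

$$\kappa=(1-\varepsilon)^{-1},\qquad\delta=\delta_0+2\varepsilon.$$

For small $\varepsilon$ we have $\kappa\delta<2$.

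*Existence of a root.* In all three cases $\kappa<2$. Let $\bar x$ minimize $\|f(x)\|+\frac12\|x\|$ over $X$. Comparison with $x=0$ gives $\|\bar x\|\le2$. There is $u$ with $Df(\bar x)u=-f(\bar x)$ and $\|u\|\le\kappa\|f(\bar x)\|$. If $f(\bar x)\ne0$, then $u$ is a direction of descent, which is impossible. □

**Remark 5.2.** The example for class I also shows that the bound $(1-\kappa\delta)a/\kappa$ in (4) cannot be multiplied by any constant greater than $1$. In that example the bound equals $(\eta-3\varepsilon)a$. Choose $\eta a<1$ close to $1$ and then $\varepsilon$ small. The bound is then as close to $\|y_0\|=1$ as we wish, while the first $N$ residuals stay above $(1-\eta a)/2$ with high probability, for any prescribed $N$.

## 6 Some special cases

The set $\mathcal T$ in Theorem 2.1 need not be convex. If it is convex, then under strong regularity no restriction on $\kappa\delta$ is needed.

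**Theorem 6.1.** *Let $X$ and $Y$ be Banach spaces. Assume (A1) and (A2s) with a convex set $\mathcal T$, and put $\theta=\kappa\delta$, $d=\lceil3\theta\rceil$ and $t_j=j/d$. If*

$$(1+\theta)(1+3\theta)\|y_0\|\le c,$$

*then the conclusion of Theorem 3.1 holds with $K=\kappa$ and $M\le27^\theta$.*

**Proof.** Take $s$ and $\rho=R$ from Lemma 3.2. The set $\mathcal T-A$ is convex and contains $0$. By Lemma 2.2, the vector $t_j(g(s(w))-g(s(w')))$ therefore lies in the closure of $(\mathcal T-A)(s(w)-s(w'))$. So (12) gives (B3) with $\kappa_j=\kappa$. Condition (B4) follows from the choice of $d$ and the bound on $\|y_0\|$. □

Unlike the nonsmooth inverse function theorems in [17, 4], this result involves no compactness-type assumption on $\mathcal T$. It also links the conventional and the Kantorovich-type assumptions.

**Corollary 6.2.** *Let $X=Y=\mathbb R^n$ and let $f$ be Lipschitz near a solution $\bar x$ of (1). Suppose that for each $B\in\bar\partial f(\bar x)$ the mapping*

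$$\bar G_B:\ x\mapsto f(\bar x)+B(x-\bar x)+F(x)$$

*is strongly regular with some constant and some neighborhoods of $\bar x$ and $0$. Then there are $\mathcal T,A,a,b,\kappa,\delta$ with which the assumptions of Theorem 6.1 hold at every $(x_0,y_0)\in\operatorname{gph}(f+F)$ sufficiently close to $(\bar x,0)$.*

**Proof.** Strong regularity persists under small linear perturbations, with a uniform constant and uniform neighborhoods [7, Theorem 5G.3]. The set $\bar\partial f(\bar x)$ is compact and convex. Hence it has a bounded convex neighborhood $\mathcal T$ such that all $\bar G_B$, $B\in\mathcal T$, are strongly regular with a common constant $\kappa$ and common neighborhoods $\mathbb B_{2a}(\bar x)$ and $\mathbb B_{2b}(0)$. By upper semicontinuity we may decrease $a$ so that $f$ is Lipschitz and $\bar\partial f(x)\subset\mathcal T$ on $\mathbb B_{2a}(\bar x)$. Take any $A\in\mathcal T$ and $\delta=\operatorname{diam}\mathcal T$.

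The mapping $G_B$ differs from $\bar G_B$ by the constant $f(x_0)-f(\bar x)-B(x_0-\bar x)$. This constant tends to $0$ as $x_0\to\bar x$, uniformly in $B\in\mathcal T$. Thus (A1), (A2s) and the bound on $\|y_0\|$ hold for $(x_0,y_0)$ near $(\bar x,0)$. □

The regularity assumption here is the one used for semismooth Newton methods [19, 11], but semismoothness is not required. In particular, the corollary covers Kummer's function [15], discussed in [5, Example 2], for which Newton's method fails.

When all the $\kappa_j$ equal $\kappa$, Theorem 3.1 with $d=\lceil3\kappa\delta\rceil$ halves the residual within $27^{\kappa\delta}$ evaluations. Our last result shows that, under the assumptions of that theorem, no method avoids exponential growth in $\kappa\delta$.

**Theorem 6.3.** *Let $m\ge2$ and $N\ge1$ be integers, and let $a>0$ and $\xi\in(0,1)$. There are a Hilbert space $X$ and a finite family of $C^\infty$ functions $f:X\to X$ with $\|f(0)\|=1$ such that:*

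*(i) $f-I$ is $3$-Lipschitz, and $(1-t)I+tf$ has a $3m$-Lipschitz inverse on $X$ for every $t\in[0,1]$;*

*(ii) for every method started at $0$ with $A=I$ there is an $f$ in the family for which, with probability at least $1-\xi$,*

$$\|f(x_k)\|\ge(1-2^{-m})^N-\xi\quad\text{for all }k<N.$$

For large $a$, these equations satisfy (B1)–(B4) with $A=I$, $\delta=3$, $\kappa_j=\kappa=3m$ and the uniform partition with $d=27m$. Taking $N=2^{m-1}$ and small $\xi$ shows that halving the residual requires at least $\frac12\,2^{\kappa\delta/9}$ evaluations. We do not claim this lower bound for the smaller class in Theorem 6.1.

**Proof.** Let $\beta=1-2^{-m}$ and let $S$ be the shift $Se_i=e_{i+1}$ on $\ell_2(\mathbb Z)$. Define

$$B=(I+\beta S)(I+\beta S^*)^{-1+1/m},$$

where the power is given by the binomial series. Under the Fourier transform, $B$ is multiplication by $\psi=w\,\bar w^{-1+1/m}$, where $w=1+\beta\zeta$ and $|\zeta|=1$. Since $2^{-m}\le|w|\le2$ and $|\arg w|<\pi/2$, we have

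$$\tfrac12\le|\psi|\le\sqrt2,\qquad|\arg\psi|\le\pi-\frac\pi{2m}.$$

Projecting onto the bisector of the angle between $1$ and $\psi$ gives, for $t\in[0,1]$,

$$|1-t+t\psi|\ge\frac12\sin\frac{\pi}{4m}\ge\frac1{2\sqrt2\,m}.$$

Therefore

$$\|B-I\|\le1+\sqrt2<3,\qquad\big\|((1-t)I+tB)^{-1}\big\|\le2\sqrt2\,m<3m. \tag{21}$$

Let $V_j$ be the closed span of $\{e_i:i\le j\}$. Then $BV_{j-1}\subset(I+\beta S)V_{j-1}\subset V_j$. The unit vector

$$z_j=\sqrt{1-\beta^2}\,\sum_{i\le j}(-\beta)^{j-i}e_i$$

is orthogonal to $(I+\beta S)V_{j-1}$, and $|\langle z_j,z_0\rangle|=\beta^j$ for $j\ge0$. Hence

$$\operatorname{dist}(z_0,BV_{j-1})\ge\beta^j. \tag{22}$$

We now build a chain. Take $p=2$, $E_0=V_0$, $E=V_0^\perp$, $Y=X$ and $z=z_0\in E_0$. Write $e_i^l$ for the vector $e_i$, $i\ge1$, placed in block $l$. For $t\in[j-1,j]$ let $W(t):\ell_2(\mathbb Z)\to X$ be the isometry which maps $V_0$ identically onto $E_0$ and satisfies

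$$W(t)e_i=\begin{cases}e_i^i,&1\le i\le j,\\ \cos\phi_j(t)\,e_i^j+\sin\phi_j(t)\,e_i^{j+1},&i>j.\end{cases}$$

These formulas join smoothly at the integers. Put $L=I+W(B-I)W^*$. Each $L(t)$ is orthogonally equivalent to $B\oplus I$, so it satisfies the bounds (21). Condition (C2) holds because, for $t\le j$, the range of $W(t)$ lies in blocks $0,\ldots,j+1$.

To verify (C1), let $t\in[j-1,j]$ and write $x=x'+x''$, where $x''$ is the part of $x$ in blocks $j$ and $j+1$. Then $(W')^*x'=0$ and $W^*x'\in V_{j-1}$. So $(B-I)W^*x'$ lies in $V_j$, where $W'$ vanishes. Hence

$$L'x'=W'(B-I)W^*x'+W(B-I)(W')^*x'=0,$$

and (C1) holds with $C=3\pi\max\chi'$.

Apply Lemma 5.1 with a small $\varepsilon\le\xi/3$. By (21), we have $\|Df(x)-I\|\le3$ and $\|((1-t)I+tDf(x))^{-1}\|\le3m$ for all $x\in X$ and $t\in[0,1]$. The Hadamard–Lévy theorem [18] states that a $C^1$ map between Banach spaces whose derivatives have uniformly bounded inverses is a diffeomorphism onto the target space. This gives (i).

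For $x\in Z$, take $j$ and $t$ as in (19). Then $W^*f(x)=BW^*x-z_0$, and $W^*x$ is within $2\varepsilon$ of $V_{j-1}$. By (22) and $\|B\|\le\sqrt2$, we obtain $\|f(x)\|\ge\beta^N-3\varepsilon$. This proves (ii). □
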